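# Determinantal Processes and Mixtures of Few Projections

Claude

*Autonomous unpublished manuscript*

**Abstract:** A determinantal process with a Hermitian trace-class kernel is a mixture of determinantal projection processes, but the standard mixture has exponentially many components. We find how many are needed for approximation in total variation. Let $v$ be the variance of the number of points. As $v\to\infty$, uniformly over all such kernels, $v^{1+\eta}$ components suffice, while every mixture of $v^{1-\eta}$ components is asymptotically singular to the process. Here $\eta>0$ is any fixed number. For real kernels and real projections the exponent is $3/2$ instead of $1$. We deduce a sharp lower bound on the information that the points carry about the hidden projection in any mixture representation. Exact representation can require exponentially many components.

## 1. Introduction

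Among the determinantal processes of Macchi [14], the simplest are those whose kernel is a projection of finite rank. They have a fixed number of points, and their density is the squared modulus of one determinant. Hough, Krishnapur, Peres and Virág [8, Theorem 7] reduced the general Hermitian trace-class case to this one. They keep each eigenfunction independently, with probability equal to its eigenvalue, and project onto the span of those kept. This representation underlies the usual sampling algorithm [8, 12].

When $n$ eigenvalues lie strictly between $0$ and $1$, that mixture has $2^n$ components. We ask how far this number can be reduced if arbitrary projections and a small error are allowed. To leading order, the answer depends on the kernel through a single number:

> *If the number of points in a determinantal process with Hermitian trace-class kernel has large variance $v$, then $v^{1+o(1)}$ projection processes are necessary and sufficient to approximate it by a mixture.*

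Let $\Lambda$ be a locally compact Polish space with a Radon measure $\mu$. Throughout, a **kernel** is a function
$$K(x,y)=\sum_j\lambda_j\phi_j(x)\overline{\phi_j(y)},$$
where the $\phi_j$ are orthonormal in $L^2(\mu)$, $0\le\lambda_j\le1$ and $\sum\lambda_j<\infty$. We write $\mathbf P_K$ for the law of the point process $\mathcal X$ with joint intensities $\det(K(x_i,x_j))$. If $K$ is the projection onto a subspace $H$, we also write $\mathbf P_H$. The theorem quoted above says that
$$\mathbf P_K=\mathbf E\,\mathbf P_{\operatorname{span}\{\phi_j:\,I_j=1\}},\qquad I_j\sim\text{Bernoulli}(\lambda_j)\text{ independent}.\tag{1}$$
In particular, $N=\mathcal X(\Lambda)$ has variance
$$v=\sum_j\lambda_j(1-\lambda_j)=\operatorname{tr}(K-K^2).$$

We treat two cases together. In the **complex case** we set $b=1$. In the **real case**, where $K$ and all the projections in a mixture are required to be real, we set $b=2$. Put
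$$\gamma=\frac{1+b}{2}.$$

**Definition 1.** Let $\Delta(K,M)$ be the infimum of $\|\mathbf P_K-\sum_{i=1}^M w_i\mathbf P_{H_i}\|_{TV}$ over all probability vectors $w$ and all finite-dimensional subspaces $H_1,\dots,H_M$ of $L^2(\mu)$. Total variation takes values in $[0,1]$.

The subspaces need not lie in the range of $K$.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $v_0$ such that, in both the complex and the real case, every kernel $K$ with $v\ge v_0$, on any space $(\Lambda,\mu)$, satisfies*

*(i) $\Delta(K,M)\ge1-\eta$ whenever $M\le v^{\gamma-\eta}$;*

*(ii) $\Delta(K,M)\le\eta$ whenever $M\ge v^{\gamma+\eta}$.*

**Remark 3.** Each component has a fixed number of points, so order $\sqrt v$ components are obviously needed. Part (i) says that this bound is far from the truth for every kernel with large $v$. Part (ii) involves neither the rank of $K$ nor the mean number of points, both of which may be arbitrarily large compared with $v$.

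Example 23 of [8] shows that the variables $I_j$ cannot always be read off from $\mathcal X$. Theorem 2 limits how well they, or any substitute for them, can be hidden. Write $\mathrm I(\cdot\,;\cdot)$ for mutual information.

**Corollary 4.** *Let $H$ be a random subspace (real in the real case). Suppose that $\mathcal X$ has conditional law $\mathbf P_H$ given $H$, and unconditional law $\mathbf P_K$. Then, uniformly as $v\to\infty$,*
$$\mathrm I(H;\mathcal X)\ge(\gamma-o(1))\log v .$$
*If $K$ has finite rank and no eigenvalue equal to $1$, then some such $H$ has $\mathrm I(H;\mathcal X)\le\gamma\log v+O(\log\log v)$.*

We know of no earlier bounds on $\Delta(K,M)$ beyond those given by (1) and by counting points. Barthelmé, Amblard and Tremblay [2] compare a determinantal process with its conditioning on $N$, through inclusion probabilities of fixed order.

The mixture behind part (ii) is a version, for Slater determinants, of the Scrooge ensemble of Jozsa, Robb and Wootters [10]. Fermionic Scrooge ensembles appear in work on thermalization [16, 17], and our random subspace is a linear image of one studied by Kassel and Lévy [11]. What we add is an estimate in terms of $v$ alone. Part (i) uses signed cycle counts, an idea from the study of contiguity of random graphs [9, 1]. We apply them at many scales, while the configuration is gradually revealed.

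**Remark 5.** Since $\eta$ is arbitrary, small perturbations do not affect Theorem 2. By (1), moving the eigenvalues by a total of $\varepsilon$ changes both $\mathbf P_K$ and $v$ by at most $\varepsilon$. We may therefore assume that $K$ has finite rank and no eigenvalue $1$.

In part (i) we can go further once the mixture is fixed. The law $\mathbf P_H$ is continuous in total variation as a function of an orthonormal basis of $H$. So we may take all the functions involved to be simple, on a common finite partition. Regard the cells as sites, and perturb the eigenvalues once more. Thus in part (i) we may assume that $\Lambda$ is finite, $\mu$ is counting measure, and $0<K<I$.

## 2. Mixtures with few components

The first example shows why an error must be allowed.

**Example 6 (Fair coins).** Take $K=I/2$ on $n$ sites, so that $v=n/4$. With the coordinate eigenbasis, (1) is the uniform mixture of $2^n$ point masses. By Theorem 2, the number of components needed for approximation is $n^{1+o(1)}$, or $n^{3/2+o(1)}$ if they must be real.

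An exact mixture needs at least $\frac12(17/16)^n$ components. This follows from a rank argument of the kind used in [15]. For $j\le n/2$, consider the matrix indexed by $j$-sets $S,T$ with entries $\mathbf 1_{S\cap T=\emptyset}\,\mathbf P(\mathcal X=S\cup T)$. For the coins it is a multiple of the adjacency matrix of a Kneser graph. That matrix has the nonzero eigenvalues $(-1)^i\binom{n-j-i}{j-i}$, $0\le i\le j$ [7, §9.4], so its rank is $\binom nj$.

Only components of dimension $2j$ contribute to this matrix. By Laplace expansion, each contributes a multiple of the entrywise squared modulus of a matrix of rank at most $\binom{2j}j\le4^j$. That contribution has rank at most $16^j$. Hence there are at least $\binom nj16^{-j}$ components of dimension $2j$, and summing over $j\le n/2$ gives the claim.

**Example 7 (Ginibre and sine processes).** The infinite Ginibre process, restricted to a disk of radius $R$, has eigenvalues $\mathbf P(\mathrm{gamma}(j,1)\le R^2)$, $j\ge1$. It has $R^2$ points on average, but $v$ is of order $R$, so it needs $R^{1+o(1)}$ components. For the sine process on an interval of length $L$, $v$ is of order $\log L$ [4]. It needs $(\log L)^{1+o(1)}$ components, or $(\log L)^{3/2+o(1)}$ real ones.

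### *A Gaussian mixture*

To obtain a small mixture we sample from a large one. The following lemma is the soft covering argument of information theory [18, 5].

**Lemma 8.** *Let $H$ and $\mathcal X$ be as in Corollary 4, with $\mathbf P_H\ll\mathbf P_K$ almost surely. Put $r=(d\mathbf P_H/d\mathbf P_K)(\mathcal X)$. Then for all $t>0$,*
$$\Delta(K,M)\le\mathbf P(r>t)+\tfrac12\sqrt{t/M}.$$

*Proof.* Take independent copies $H_1,\dots,H_M$ of $H$, with densities $r_i=d\mathbf P_{H_i}/d\mathbf P_K$. The uniform mixture is at distance $\frac12\int|M^{-1}\sum_i(r_i-\mathbf Er_i)|\,d\mathbf P_K$ from $\mathbf P_K$. Split $r_i$ according to whether it exceeds $t$. The large parts contribute at most $\mathbf P(r>t)$ in expectation. The small parts contribute at most $\frac12\sqrt{t/M}$ by Cauchy–Schwarz, because $\mathbf E\,r_i^2\mathbf 1_{r_i\le t}\le t$. □

Suppose that the nonzero eigenvalues are $\lambda_1,\dots,\lambda_n\in(0,1)$. Put $a_j=\lambda_j/(1-\lambda_j)$, $A=\operatorname{diag}(a_j)$, $a_S=\prod_{j\in S}a_j$ and $e_k=\sum_{|S|=k}a_S$. For $x\in\Lambda^k$, let $\Psi_x$ be the $k\times n$ matrix $(\sqrt{a_j}\,\phi_j(x_i))_{i,j}$. By Cauchy–Binet and orthonormality, every $n\times n$ matrix $B$ satisfies
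$$\int\det(\Psi_xB\Psi_x^*)\,d\mu^k(x)=k!\sum_{|S|=k}a_S\det B_{S,S}.\tag{2}$$
By (1), given $N=k$, the points of $\mathcal X$ in random order have density
$$p(x)=\frac{\det(\Psi_x\Psi_x^*)}{k!\,e_k}.$$
Let $P_x$ be the orthogonal projection onto the range of $\Psi_x^*$. Gaussian matrices below have independent standard entries, complex or real according to the case.

**Proposition 9.** *Sample $N=k$ and $x\in\Lambda^k$ from $\mathbf P_K$. Then sample an $n\times k$ matrix $G$ with density $\det(G^*P_xG)/k!$ with respect to the Gaussian law. Let $H$ be the span of the $k$ functions $\sum_jG_{jl}\sqrt{a_j}\,\phi_j$. Given $H$, the configuration has law $\mathbf P_H$.*

*Proof.* The stated density integrates to one, since the determinant of a $k\times k$ Gaussian matrix has mean square $k!$. Also
$$\det(\Psi_x\Psi_x^*)\det(G^*P_xG)=|\det(\Psi_xG)|^2 .$$
So, given $G$, the density of $x$ is proportional to the squared determinant of a basis of $H$ evaluated at $x$. □

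The next lemma will show that all but about $v$ columns of $G$ reveal almost nothing about $x$. Write $h_m=1+\frac12+\dots+\frac1m$, and write $D(\cdot\|\cdot)$ for relative entropy.

**Lemma 10.** *Let $1\le m<k$ and $i=k-m$. For an $n\times n$ projection $P$ of rank $k$, let $\nu_P$ be the law of an $n\times i$ Gaussian matrix $G$ biased by $\det(G^*PG)$. For any two such projections,*
$$D(\nu_P\|\nu_{P'})\le b+\frac{2bh_m}{m}\operatorname{tr}P(I-P').$$

*Proof.* By the singular value decomposition, the two ranges have orthonormal bases $(y_l)$ and $(y_l')$ with $\langle y_l,y'_{l'}\rangle=\delta_{ll'}\cos\alpha_l$. Then $\sum\sin^2\alpha_l=\operatorname{tr}P(I-P')$. For an unbiased $G$, let $\Gamma$ and $\Gamma'$ have rows $y_l^*G$ and $y_l'^*G$. Let $F(\Gamma)$ be $\det(\Gamma^*\Gamma)$ divided by its mean. The relative entropy equals
$$\mathbf E\,F(\Gamma)\big(\log F(\Gamma)-\log F(\Gamma')\big).\tag{3}$$

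By Cauchy–Binet, $F(\Gamma)$ is a multi-affine function of the rank-one matrices $\Gamma_l^*\Gamma_l$. Given $\Gamma'$, these are independent with means $\cos^2\alpha_l\,\Gamma_l'^*\Gamma_l'+\sin^2\alpha_l\,I$. So (3) is unchanged if we instead obtain $\Gamma$ from $\Gamma'$ by resampling row $l$ with probability $\sin^2\alpha_l$, independently for each $l$.

Hence (3) equals $\mathbf Ef(\rho)$. Here $\rho$ is the number of resampled rows, with mean $\operatorname{tr}P(I-P')$, and $f(\rho)$ is the value of (3) when exactly $\rho$ rows are resampled. We prove that
$$f(\rho)\le bh_\rho\quad\text{for all }\rho,\qquad f(\rho)\le b(h_m-h_{m-\rho})\quad\text{for }\rho\le m.\tag{4}$$
The second bound is at most $b$ for $\rho\le m/2$. The first is at most $2b\rho h_m/m$ for $\rho>m/2$, because $h_\rho/\rho$ decreases. So (4) implies the lemma.

Let $\xi_s$ be the squared length of an $s$-dimensional Gaussian vector. Then $\xi_s/b$ is a gamma variable of shape $s/b$. Size-biasing raises the shape by one, and so raises $\mathbf E\log\xi_s$ by $b/s$.

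For the first bound in (4), note that $f(\rho)$ is a relative entropy between two laws on $(k+\rho)\times i$ matrices. These are marginals of the corresponding laws with $k$ columns, so it suffices to treat $k$ columns. Apply Gram–Schmidt to the rows, starting with the common ones. This gives $F(\Gamma)/F(\Gamma')=\prod_{s\le\rho}\xi_s/\xi_s'$, and the weight $F(\Gamma)$ size-biases the $\xi_s$ but not the $\xi_s'$. The result is $bh_\rho$.

For the second bound, let $\mathrm{Wis}(s)$ be the law of $Z^*Z$ for an $s\times i$ Gaussian matrix $Z$, and let $w(s)$ be its mean log-determinant. Gram–Schmidt gives
$$w(s+b)-w(s)=b(h_s-h_{s-i})\qquad(s\ge i).$$
Under the weight $F$ we have $\Gamma=OW^{1/2}$, where $O$ is a uniform $k\times i$ isometry and $W\sim\mathrm{Wis}(k+b)$ is independent of $O$. The common rows have Gram matrix
$$W_1=W^{1/2}(I-O^*\Pi O)W^{1/2},$$
with $\Pi$ a coordinate projection of rank $\rho$. If $W_2\sim\mathrm{Wis}(\rho)$ is independent of $\Gamma$, then
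$$f(\rho)=\mathbf E\log\frac{\det W}{\det W_1}-\mathbf E\log\det(I+W_1^{-1}W_2).$$
The first ratio depends only on $O$, whose law is unaffected by the weight. So the first term is $w(k)-w(k-\rho)$.

Next, $O^*\Pi O$ is distributed as the upper left $i\times i$ block of $Z(Z^*Z)^{-1}Z^*$, for a $k\times\rho$ Gaussian matrix $Z$. Appending $b$ rows to $Z$ decreases this block in the positive semidefinite order. It therefore replaces $W_1$ by a larger matrix, whose law is $\mathrm{Wis}(k+b-\rho)$. So the subtracted term is at least $w(k+b)-w(k+b-\rho)$. Altogether,
$$f(\rho)\le b(h_{k-\rho}-h_{m-\rho})-b(h_k-h_m)\le b(h_m-h_{m-\rho}).\qquad\square$$

*Proof of Theorem 2(ii).* Use the mixture of Proposition 9. Set $m=\lceil v\log v\rceil$ and, on the event $N=k$, set $i=\max(k-m,0)$. Let $Y_l$ be the density of the first $l$ columns of $G$ given $x$, with respect to the Gaussian law. Let $\overline Y_l$ be their density given only $N$. By Bayes' rule,
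$$\log r=\log\frac1{\mathbf P(N=k)}+\log\frac{Y_k}{Y_i}+\log\frac{Y_i}{\overline Y_i}+\log\frac{\overline Y_i}{\overline Y_k}.\tag{5}$$
We bound the four terms under the joint law of $(N,x,G)$. All constants are absolute.

By Chebyshev's inequality, for $t\ge1$ the values $k$ with $\mathbf P(N=k)<t^{-2}v^{-1/2}$ have total probability $O(1/t)$. So the first term is at most $\frac12\log v+2\log t$ outside an event of that probability.

Gram–Schmidt on the columns of $P_xG$ shows that, given $x$, the ratio $Y_k/Y_i$ is a product of independent size-biased variables $\xi_s/s$, $1\le s\le k-i$. The logarithm of factor $s$ has mean $b/(2s)+O(s^{-2})$ and variance $O(1/s)$. So, given $N$, the second term has mean at most $\frac b2\log m+O(1)$ and variance $O(\log m)$.

For the third term, let $x'$ be a conditionally independent copy of $x$ given $N$. Differentiating (2) at $B=I$ gives a mean projection formula (compare [13, 11]):
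$$\mathbf E[P_x\mid N]=\operatorname{diag}\big(\mathbf P(I_j=1\mid N)\big).$$
Therefore
$$\mathbf E\operatorname{tr}P_x(I-P_{x'})=\sum_j\mathbf E\operatorname{Var}(I_j\mid N)\le v.$$
The third term vanishes when $i=0$. Otherwise the first $i$ columns have law $\nu_{P_x}$ given $x$. By convexity of relative entropy and Lemma 10, the third term has mean at most $b+2bh_mv/m=O(1)$. Its negative part has mean at most $1$, since $\mathbf E[\overline Y_i/Y_i]\le1$. So it is bounded in $L^1$.

Finally, $\mathbf E[\overline Y_i/\overline Y_k]\le1$, so the last term exceeds $t$ with probability at most $e^{-t}$.

It follows that $\mathbf P(r>v^{\gamma+\eta/2})\to0$ as $v\to\infty$, uniformly in $K$. Lemma 8 completes the proof. □

## 3. Telling a determinantal process from a projection

In this section $\Lambda$ is finite, with counting measure. We reveal the points in rounds, each of which reduces the expected number of hidden points by a factor $e^s$. There will be about $s^{-1}\log v$ rounds. In each of them we gain about $\gamma s$ units of log-likelihood against any given projection process.

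### *One round*

Keeping each point independently with probability $u$ turns $\mathbf P_K$ into $\mathbf P_{uK}$. We also recall that under $\mathbf P_K$, for real $f$, the variance of $\sum_{x\in\mathcal X}f(x)$ is at most $\sum_xf(x)^2K(x,x)$.

**Lemma 11.** *Fix $s>0$ and put $u=1-e^{-s}$. There are positive constants $n_*,\delta_*,C_*$, depending only on $s$, with the following property. Let $K$ be a kernel with*
$$\operatorname{tr}K\ge n_*,\qquad\operatorname{tr}K^2\le\delta_*\operatorname{tr}K,\tag{6}$$
*and let $Q$ be any orthogonal projection (real if $b=2$). Then some function $g$ of the configuration satisfies*
$$|g|\le C_*,\qquad\mathbf E_{uK}\,e^g\le1,\qquad\mathbf E_{uQ}\,g\ge\gamma s-3.$$

*Proof.* Arguing by contradiction, it suffices to take a sequence of pairs $(K,Q)$ with $n=\operatorname{tr}K\to\infty$ and $\operatorname{tr}K^2=o(n)$, and to find uniformly bounded functions $g$ along a subsequence. The set $\Lambda$ may vary along the sequence.

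Suppose that along a subsequence there are events $E$ with $\mathbf P_{uK}(E)\to0$ and $\mathbf P_{uQ}(E)\to1$. Then $g=\gamma s\mathbf 1_E-1$ works. We may thus assume that the total variation distance stays bounded away from $1$. Chebyshev's inequality then gives, for every real statistic $Z$,
$$|\mathbf E_{uK}Z-\mathbf E_{uQ}Z|\le C\big(\operatorname{Var}_{uK}Z+\operatorname{Var}_{uQ}Z\big)^{1/2}.\tag{7}$$
Here and below, constants $C$ may depend on $s$ and on the sequence, but not on the position in it.

*Step 1: the intensities are close.* Let $j$ be the rank of $Q$. Applied to the number of points, (7) gives $j/n\to1$. Define
$$\pi(x)=\frac{Q(x,x)}j,\qquad d(x)=\sqrt{u/j}\,\big(K(x,x)-Q(x,x)\big).$$
Integrals and $L^p$ norms refer to powers of the probability measure $\pi$, except that $\|\cdot\|_\infty$ is the maximum over all sites.

Apply (7) to $\sum_{x\in\mathcal X}f(x)$. The choice $f=\operatorname{sign}d$ gives $\sum|d(x)|\le C$. Since $K(x,x)/j=\pi(x)+d(x)/\sqrt{uj}$, a general $f$ then gives
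$$\Big|\sum_xf(x)d(x)\Big|\le C\|f\|_2+Cj^{-1/4}\|f\|_\infty .$$
By the Hahn–Banach theorem there is a real function $\omega$ with
$$\|\omega\|_2\le C,\qquad\sum_x|d(x)-\omega(x)\pi(x)|\to0.\tag{8}$$

Put $\kappa(x,y)=Q(x,y)/\sqrt{j\pi(x)\pi(y)}$ on the support of $\pi\otimes\pi$, and $\kappa=0$ elsewhere. Because $Q$ is a projection,
$$\int|\kappa(x,y)|^2\,d\pi(y)=1\ \text{ for $\pi$-a.e. }x,\qquad\|\kappa\|_{op}=j^{-1/2},\tag{9}$$
where the operator norm is taken on $L^2(\pi)$. In particular, $|\kappa|^2$ is a symmetric Markov kernel, and so is a contraction of $L^2(\pi)$.

*Step 2: a moment formula.* For $f:\Lambda^\ell\to\mathbb C$ define
$$U(f)=(uj)^{-\ell/2}\sum_{S\subset\{1,\dots,\ell\}}(-uj)^{\ell-|S|}\sum_{(x_i)_{i\in S}}\int f(x_1,\dots,x_\ell)\prod_{i\notin S}d\pi(x_i),$$
where the inner sum is over tuples of distinct points of the configuration.

Consider a product $U(f_1)\cdots U(f_q)$, with the $f_a$ uniformly bounded along the sequence. Call their arguments *legs*. A *diagram* consists of a partition of the legs into *vertices*, no vertex having two legs of the same $f_a$, together with a permutation $\tau$ of the vertices. Write $|w|$ for the number of legs in the vertex $w$.

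Let $J$ be $K$ or $Q$. Sort the tuples by their coincidences and expand the joint intensities. This expresses the $\mathbf P_{uJ}$-expectation of the product as the sum over diagrams of
$$\operatorname{sgn}(\tau)\sum_{(x_w)}\ \prod_af_a\ \prod_w(uj)^{-|w|/2}\,uJ(x_w,x_{\tau(w)}),$$
where each leg is evaluated at the site $x_w\in\Lambda$ of its vertex. The subtracted terms in $U$ cause one modification: at a one-leg vertex fixed by $\tau$, the factor $J(x,x)$ becomes $J(x,x)-Q(x,x)$.

For $p\ge2$ we have
$$\sum_{x_1,\dots,x_p}|J(x_1,x_2)\cdots J(x_p,x_1)|\le(\operatorname{tr}J^2)^{p/2}.$$
In bounding a diagram, a moved vertex therefore contributes a factor $O(j^{-|w|/2}\sqrt{\operatorname{tr}J^2})$. A fixed vertex with $|w|\ge2$ contributes $O(j^{1-|w|/2})$. A fixed one-leg vertex has weight $d(x_w)$ if $J=K$, and weight zero if $J=Q$. Now use $\operatorname{tr}K^2=o(j)$, $\operatorname{tr}Q^2=j$ and (8). Up to an error $o(1)$, only the following diagrams remain, with all variables integrated against $\pi$.

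- **Under $\mathbf P_{uK}$:** $\tau$ is the identity, and every vertex has one or two legs. Each one-leg vertex carries the factor $\omega(x_w)$.
- **Under $\mathbf P_{uQ}$:** every vertex either has two legs and is fixed, or has one leg and is moved. Each moved vertex carries the factor $\sqrt u\,\kappa(x_w,x_{\tau(w)})$, and the diagram carries $\operatorname{sgn}(\tau)$.

*Step 3: large entries of $\kappa$ are rare.* Let $h(x,y)$ be real, symmetric and uniformly bounded along the sequence. By Step 2 and (8),
$$\mathbf E_{uK}U(h)^2\le C\|h\|_2^2+o(1),\qquad\mathbf E_{uQ}U(h)=-u\int h|\kappa|^2 .$$
In $\mathbf E_{uQ}U(h)^2$, name the legs $x,y$ and $x',y'$. The permutation $(x\,y)(x'\,y')$ gives the square of the mean. Apart from the $4$-cycles, the other diagrams add up to
$$2\|h\|_2^2-4u\int h(x,y)h(x,y')|\kappa(y,y')|^2+2u^2\int h(x,y)h(x',y')|\kappa(x,x')|^2|\kappa(y,y')|^2 .$$
This is at most $8\|h\|_2^2$, by the contraction property.

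Each $4$-cycle has a factor, say $\kappa(x,x')$, joining the two copies of $h$, and no other factor depends on both $x$ and $x'$. Integrating over $x$ and $x'$ first and using (9) bounds the diagram by $j^{-1/2}\|h\|_\infty^2$.

Thus (7) yields
$$\int h|\kappa|^2\le C\|h\|_2+o(1),\tag{10}$$
where $C$ does not depend on the bound on $h$.

For integers $B\ge1$ put $\kappa_B=\kappa\mathbf 1_{|\kappa|\le B}$. In (10) take $h=|\kappa_B|^2$, and then $h=\mathbf 1_{|\kappa|>B}$, which has $L^2$ norm at most $1/B$. We get
$$\limsup\|\kappa_B\|_4\le C,\qquad\limsup\|\kappa-\kappa_B\|_2^2\le C/B.\tag{11}$$
Pass to a subsequence along which $\|\kappa_B\|_4^4$ converges for every $B$. The limits increase with $B$ and are bounded. Hence there are $\varepsilon_B\to0$ such that
$$\limsup\|\kappa_{B'}-\kappa_B\|_4\le\varepsilon_B\qquad\text{for all }B'\ge B.\tag{12}$$
Call a quantity *negligible* if the limit superior of its modulus along the sequence tends to zero as $B\to\infty$. By (9) and (11), $\|\kappa_B\|_{op}$ is negligible.

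*Step 4: cycle counts are Gaussian.* Fix an even $\ell_0\ge4$. Set $Z_1=U(1)$, where $1$ is the constant function of one variable. For $4\le\ell\le\ell_0$ set
$$Z_\ell=U\big(\kappa_B(x_1,x_2)\kappa_B(x_2,x_3)\cdots\kappa_B(x_\ell,x_1)\big).$$
These statistics are real, since reversing the order of the arguments conjugates the product.

Consider a diagram for a joint moment of the $Z$'s. Draw an edge for each factor $\kappa_B$ or $\kappa$. Each vertex lies on at most two cycles, each coming from a statistic or from $\tau$. A vertex carrying $\omega$ lies on at most one.

We use Finner's inequality [6]. On a product of probability spaces, $\int\prod|F_i|\le\prod\|F_i\|_{p_i}$, provided that for each coordinate the sum of $1/p_i$ over the $F_i$ depending on it is at most $1$. It applies to our diagrams, with edges in $L^4$ and $\omega$ in $L^2$.

First, the edges $\kappa$ that come from $\tau$ can be replaced by $\kappa_B$ at negligible cost. Indeed, the integral of a product of moduli around a cycle is at most the product of their $L^2$ norms. Replacing these edges by $\kappa_{B'}$ therefore costs $O_B(\|\kappa-\kappa_{B'}\|_2)$. By Finner's inequality, passing from $\kappa_{B'}$ to $\kappa_B$ costs $O(\varepsilon_B)$ in the limit. Now let $B'\to\infty$ and use (11).

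Second, a diagram is negligible if some two vertices are joined by exactly one edge. To see this, replace all the other edges by $\kappa_{B_0}$, where $B_0\le B$. This costs $O(\varepsilon_{B_0})$ in the limit. Integrating first over the two ends of the remaining edge bounds the new diagram by $O_{B_0}(\|\kappa_B\|_{op})$. Let $B\to\infty$ and then $B_0\to\infty$.

We are left with diagrams in which every edge has a parallel edge. Follow the cycle of a factor $Z_\ell$, $\ell\ge4$. Each of its vertices lies on only one other cycle, so consecutive edges are doubled by the same cycle. That cycle must therefore run exactly along ours. A cycle of $\tau$ that is not used in this way contains only legs of copies of $Z_1$, and so has length two.

Let $\mathcal A$ and $\tilde{\mathcal A}$ be the self-adjoint operators on $L^2(\pi)$ with kernels $|\kappa_B(x,y)|^2$ and $\kappa_B(x,y)^2$. Put
$$t_\ell=\operatorname{tr}\mathcal A^\ell+\operatorname{tr}\tilde{\mathcal A}^\ell .$$
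Up to negligible errors, the remaining diagrams factor into the following pieces.

- Two copies of $Z_\ell$, $\ell\ge4$, glued in one of $2\ell$ ways. The total weight is $\ell t_\ell$.
- Under $\mathbf P_{uQ}$, one copy of $Z_\ell$, $\ell\ge4$, with $\tau$ running along it in either direction. The total weight is $(-1)^{\ell-1}u^{\ell/2}t_\ell$.
- Two copies of $Z_1$. The total weight is $1$ under $\mathbf P_{uK}$, and $1-u$ under $\mathbf P_{uQ}$.
- Under $\mathbf P_{uK}$, one copy of $Z_1$. The weight is $a=\int\omega$.

This is Wick's formula for the moments of independent Gaussian variables. Let $B\to\infty$ so slowly along the sequence that the error in every moment tends to zero, $\|\kappa_B\|_4$ stays bounded, and $\|\kappa_B\|_2\to1$. Then $a$ and the $t_\ell$ are bounded, and we may assume that they converge.

The vector $Z=(Z_1,Z_4,\dots,Z_{\ell_0})$ now converges in law under both measures. The limits have independent, possibly degenerate, coordinates:

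| | $Z_1$ | $Z_\ell$, $\ell\ge4$ |
|---|---|---|
| under $\mathbf P_{uK}$ | $\mathcal N(a,1)$ | $\mathcal N(0,\ell t_\ell)$ |
| under $\mathbf P_{uQ}$ | $\mathcal N(0,1-u)$ | $\mathcal N((-1)^{\ell-1}u^{\ell/2}t_\ell,\ \ell t_\ell)$ |

*Step 5: the test function.* The relative entropy of the second limit law with respect to the first is
$$\frac{s-u+a^2}2+\frac12\sum_{\ell=4}^{\ell_0}\frac{u^\ell t_\ell}{\ell}.\tag{13}$$
Let $R(z)=\sum_{\ell=4}^{\ell_0}z^\ell/\ell$. Since $\ell_0$ is even, $R'(z)=z^3(1+z+\dots+z^{\ell_0-4})$ has the sign of $z$. So $R\ge0$ on the real line.

The top eigenvalue of $\mathcal A$ is at least $\langle1,\mathcal A1\rangle=\|\kappa_B\|_2^2$, which tends to $1$. In the real case $\tilde{\mathcal A}=\mathcal A$. The sum in (13) is the limit of $\operatorname{tr}R(u\mathcal A)+\operatorname{tr}R(u\tilde{\mathcal A})$, and is therefore at least $bR(u)$.

Choose $\ell_0$ so large that $R(u)\ge s-2$. Then (13) is at least $\gamma s-\frac52$. The relative entropy $D(\nu\|\nu')$ is the supremum of $\int g_0\,d\nu-\log\int e^{g_0}d\nu'$ over bounded continuous $g_0$. Pick $g_0$ for which this exceeds $\gamma s-3$ for our two limit laws. Far enough along the sequence,
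$$g=g_0(Z)-\log\mathbf E_{uK}\,e^{g_0(Z)}$$
has the required properties. □

### *Revealing the points*

Suppose that a point at the site $x$ is revealed with probability $c(x)<1$, independently for different points, and that we learn only the set $E$ of revealed points. The hidden points are then again determinantal (see [3] for the general theory).

Indeed, if $K<I$ then $\mathbf P_K(\mathcal X=S)$ is proportional to $\det L_{S,S}$, where $L=K(I-K)^{-1}$. The conditional law of the hidden set has the same form. One takes the Schur complement of $L_{E,E}$ and multiplies it on both sides by $\operatorname{diag}\sqrt{1-c}$. Likewise, under $\mathbf P_H$ the hidden set is the projection process of the subspace $\{\sqrt{1-c}\,f:f\in H,\ f|_E=0\}$, which is real if $H$ is. Both statements can be iterated, with $c$ depending on the past.

In the next two lemmas the underlying law is $\mathbf P_K$, with $K<I$. Write $J$ for the current conditional kernel of the hidden set, and put
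$$n=\operatorname{tr}J,\qquad V=\operatorname{tr}(J-J^2),\qquad p(x)=J(x,x),\qquad\theta(x)=\frac{(J-J^2)(x,x)}{p(x)}.$$
Sites with $p(x)=0$ are ignored. Then $0\le\theta\le1$, and $V=\sum p\theta$ is the conditional variance of $N$. Also, $p(x)\theta(x)$ is the conditional covariance of $N$ with the indicator of a hidden point at $x$. So learning of a point at $x$ raises the conditional mean of $N$ by $\theta(x)$.

The initial kernel may be far from satisfying (6), because most of its eigenvalues may be near $1$. We repair this by first revealing points that say little about $N$.

**Lemma 12.** *Fix $\delta\in(0,1)$, and let $v$ be large in terms of $\delta$. There is an almost surely finite revealing procedure, depending only on $K$ and $\delta$, at the end of which*
$$n\ge v/\log v\quad\text{and}\quad\operatorname{tr}J^2\le\delta n$$
*with probability at least $1-4/(\delta\log v)$.*

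*Proof.* Put $c=\delta/10$. Stop as soon as $V\ge(1-\delta)n$ or $V\le v/\log v$. Until then, repeat the following step. Among the sites with $\theta(x)\le(1+c)V/n$, choose one with the largest $p(x)$. If it holds a hidden point, reveal that point with probability $c$.

A point is revealed with probability $q=cp(x)$. Writing primes for the values after the step, we have $\mathbf En'=n-q$. By Markov's inequality the eligible sites have total $p$-mass at least $cn/(1+c)$. So $q$ is bounded below by a positive constant depending only on $c$ and $|\Lambda|$, and the procedure stops almost surely.

Write $\theta=\theta(x)$. The conditional mean of $N$ moves by $\theta$ if a point is revealed, and by $-q\theta/(1-q)$ otherwise. Hence $|n'-n|\le1$ and
$$\mathbf E(V'-V)=-\frac{q\theta^2}{1-q}.\tag{14}$$
If a point is revealed, the new kernel is $J-J(\cdot,x)J(x,\cdot)/p(x)$. A direct computation then gives
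$$V'-V=2\theta_2-\theta-\theta^2,\qquad\theta_2=\frac{(J(I-J)^2)(x,x)}{p(x)}\in[0,\theta].$$
So $|V'-V|\le2\theta$ in this case. In the other case (14) gives $|V'-V|\le4q\theta$. Thus $\mathbf E(V'-V)^2\le6q\theta^2$.

Use the identity
$$\frac1{V'}=\frac1V-\frac{V'-V}{V^2}+\frac{(V'-V)^2}{V^2V'}$$
and the choice of $x$. For large $v$ we obtain
$$\mathbf E\frac1{V'}-\frac1V\le\frac q{n^2}(1+c)^2\Big(\frac1{1-c}+\frac6{V-2}\Big)\le\Big(1+\frac\delta2\Big)\frac q{n^2}.$$
On the other hand, convexity gives $\mathbf E(1/n')-1/n\ge q/n^2$. Consequently
$$\Phi=\frac1V-\frac{1+\delta/2}n$$
is a supermartingale, with initial value at most $1/v$.

If the procedure stops at once, there is nothing to prove. Otherwise, up to and including the stopping time, $V\le(1-\delta)n+3$ and $n\ge V\ge v/\log v-2$. For large $v$ this implies $\Phi\ge\delta/(4V)$. By optional stopping, the probability of ending with $V\le v/\log v$ is at most $4/(\delta\log v)$. In the remaining case $n\ge V>v/\log v$ and $\operatorname{tr}J^2=n-V\le\delta n$. □

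**Lemma 13.** *Reveal the hidden points at independent exponential times of rate one, and let $J_t$ be the conditional kernel at time $t$. Then $e^t\operatorname{tr}J_t$ is a martingale with variance at most $e^t\operatorname{tr}J_0$, and $e^t\operatorname{tr}J_t^2$ is a supermartingale.*

*Proof.* The quantity $\operatorname{tr}J_t$ is the conditional mean of the number of points still hidden, which gives the martingale property. Unconditionally, those points are determinantal with kernel $e^{-t}J_0$. So their number has variance at most $e^{-t}\operatorname{tr}J_0$, which gives the variance bound.

In a short time $h$, the site $x$ alone is revealed with probability $hp(x)+O(h^2)$. This moves the conditional mean of $N$ by $\theta(x)+O(h)$. If nothing is revealed, the mean moves by $O(h)$. All other outcomes have probability $O(h^2)$. The constants depend only on $|\Lambda|$.

Hence the expected decrease of $V$ is $h\sum p\theta^2+O(h^2)\le hV+O(h^2)$. Iterating and letting $h\to0$ shows that $e^tV_t$ is a submartingale. Subtract it from the martingale $e^t\operatorname{tr}J_t$. □

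*Proof of Theorem 2(i).* Fix $H_1,\dots,H_M$ with $M\le v^{\gamma-\eta}$. By Remark 5 we may assume that $0<K<I$, so that every configuration has positive $\mathbf P_K$-probability. Put $s=16/\eta$, and take $n_*,\delta_*,C_*$ from Lemma 11. Choose $\delta>0$ with $2\sqrt\delta\le\min(\delta_*,\eta)$.

Explore a configuration as follows. First run the procedure of Lemma 12. Then reveal points as in Lemma 13 for
$$T=\big\lfloor(1-\eta/4)s^{-1}\log v\big\rfloor$$
rounds, each of duration $s$. The rule is computed from $K$, whatever the true law of the configuration. It terminates almost surely for every configuration. Since it is a single randomized map, it cannot increase total variation distance.

Let $\mathcal G$ be the event that $J$ satisfies (6) at the start of every round. Suppose that the conclusion of Lemma 12 holds, and let $n_0$ be the value of $n$ at that time. Apply the maximal inequalities to Lemma 13. With conditional $\mathbf P_K$-probability at least $1-4e^{Ts}/n_0-\sqrt\delta$, we have
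$$\operatorname{tr}J_t\ge\tfrac12n_0e^{-t},\qquad\operatorname{tr}J_t^2\le\sqrt\delta\,n_0e^{-t}\qquad(t=0,s,\dots,Ts).$$
Since $n_0e^{-Ts}\ge v^{\eta/4}/\log v$, it follows that
$$\mathbf P_K(\mathcal G^c)\le\eta/2+o(1).\tag{15}$$

Fix $i$. At the start of a round, let $Q$ be the conditional kernel of the hidden set under $\mathbf P_{H_i}$. It is a projection. The set revealed in this round has conditional law $\mathbf P_{uJ}$ under $\mathbf P_K$, and $\mathbf P_{uQ}$ under $\mathbf P_{H_i}$. Score this set with the function $g$ that Lemma 11 provides for $(J,Q)$. If (6) fails, or if the past is impossible under $\mathbf P_{H_i}$, score zero.

Let $S_i$ be the total score over the $T$ rounds. Then $\mathbf E_Ke^{S_i}\le1$. Consider the event
$$\mathcal E=\mathcal G^c\cup\bigcup_{i=1}^M\{S_i\ge T(\gamma s-4)\}.$$
For large $v$ we have $T(\gamma s-4)\ge(\gamma-3\eta/4)\log v$. By (15) and Markov's inequality,
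$$\mathbf P_K(\mathcal E)\le\eta/2+o(1)+Mv^{-\gamma+3\eta/4}=\eta/2+o(1).$$

Under $\mathbf P_{H_i}$, on the event $\mathcal G$, the conditional means of the scores add up to at least $T(\gamma s-3)$. The difference between $S_i$ and the sum of these conditional means is the endpoint of a martingale, with variance at most $C_*^2T$. So $\mathbf P_{H_i}(\mathcal E)\ge1-C_*^2/T$ for every $i$. The same bound holds for every mixture of the $\mathbf P_{H_i}$.

All error terms depend only on $\eta$ and $v$. The distance is therefore at least $1-\eta$ once $v$ is large. □

### *Applications*

We return to a general space $\Lambda$.

*Proof of Corollary 4.* Fix a small $\eta>0$, and suppose that $\mathrm I(H;\mathcal X)\le(\gamma-3\eta)\log v$. Then the density $r$ of Lemma 8 exists, and $\mathbf E\log r=\mathrm I(H;\mathcal X)$. The negative part of $\log r$ has mean at most $1$. For large $v$, Markov's inequality therefore gives $\mathbf P(r>v^{\gamma-2\eta})\le1-\eta/2$. By Lemma 8,
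$$\Delta(K,\lfloor v^{\gamma-\eta}\rfloor)\le1-\eta/2+o(1).$$
This contradicts Theorem 2(i), applied with $\eta/4$.

For the last assertion take expectations in (5). The first term gives the entropy of $N$, which is at most $\frac12\log v+O(1)$. The second gives at most $\frac b2\log m+O(1)$, the third gives $O(1)$, and the fourth gives at most $0$. □

In particular, the points always carry at least $(1-o(1))\log v$ units of information about the Bernoulli variables in (1). To leading order, this is twice what their number alone carries.

Conditioning on $N$ gives a process with a fixed number of points, the $k$-DPP of [12]. One might hope that it is close to some projection process. For typical $k$ it is almost singular to all of them.

**Corollary 14.** *Let $\varepsilon(k)=1-\inf_H\|\mathbf P_K(\cdot\mid N=k)-\mathbf P_H\|_{TV}$. Then $\mathbf E\,\varepsilon(N)\to0$ as $v\to\infty$, uniformly over kernels $K$.*

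*Proof.* For each possible value $k$ with $|k-\mathbf EN|\le v^{2/3}$, choose a nearly optimal $H_k$, and give it weight proportional to $\mathbf P(N=k)$. This mixture has $O(v^{2/3})$ components. Its distance from $\mathbf P_K$ is at most $1-\mathbf E\,\varepsilon(N)+o(1)$. Now apply Theorem 2(i). □

Theorem 2 locates the transition only up to a factor $v^{o(1)}$. The fluctuations of the second term in (5) suggest the following finer statement, which we have not proved.

**Conjecture 15.** *Fix $t\in\mathbb R$, and let $M=\lceil v^\gamma\exp(t\sqrt{b\log v})\rceil$. As $v\to\infty$, uniformly over kernels, $\Delta(K,M)$ tends to the probability that a standard real Gaussian variable exceeds $t$.*

## References

[1] D. Banerjee. Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.* 23 (2018).

[2] S. Barthelmé, P.-O. Amblard and N. Tremblay. Asymptotic equivalence of fixed-size and varying-size determinantal point processes. arXiv:1803.01576.

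[3] T. Claeys and G. Glesner. Determinantal point processes conditioned on randomly incomplete configurations. *Ann. Inst. H. Poincaré Probab. Statist.* 59 (2023).

[4] O. Costin and J. Lebowitz. Gaussian fluctuation in random matrices. *Phys. Rev. Lett.* 75 (1995).

[5] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59 (2013).

[6] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20 (1992).

[7] C. Godsil and G. Royle. *Algebraic Graph Theory.* Springer, 2001.

[8] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys* 3 (2006). arXiv:math/0503110.

[9] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4 (1995).

[10] R. Jozsa, D. Robb and W. K. Wootters. Lower bound for accessible information in quantum mechanics. *Phys. Rev. A* 49 (1994).

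[11] A. Kassel and T. Lévy. Determinantal probability measures on Grassmannians. arXiv:1910.06312.

[12] A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Found. Trends Mach. Learn.* 5 (2012).

[13] R. Lyons. Determinantal probability measures. *Publ. Math. IHÉS* 98 (2003).

[14] O. Macchi. The coincidence approach to stochastic point processes. *Adv. Appl. Probab.* 7 (1975).

[15] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Comput. Complexity* 6 (1996/97).

[16] A. Russotto, K. Klobas, P. Calabrese and B. Bertini. Gaussian Scrooge ensemble from deep thermalization in free-fermions. arXiv:2610.10279.

[17] N. Sun and P. Zhang. Fermionic Gaussian Scrooge ensembles in deep thermalization. arXiv:2610.01209.

[18] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21 (1975).
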